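# The Number of Stages Needed for Exact Sparse Solution of Gaussian Linear Equations by Matrix-Free Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise Orthogonal Matching Pursuit (StOMP) alternates thresholding with least squares. In a fixed number of stages it approximates the sparse solution of a random underdetermined system $y=\Phi x_0$. We ask how many stages are needed for an exact solution, by StOMP or by any other matrix-free stagewise method.

Let $\Phi$ be an $n\times N$ Gaussian matrix, and let $x_0$ have $k$ independent Gaussian nonzeros in random positions, with $k<n<N$ growing proportionally. In each stage a method chooses one weighting of the unknowns, by an arbitrary rule. It then does linear algebra with that weighting, using up to $n^{1-\eta}$ products with $\Phi$ and $\Phi^T$, for a fixed $\eta>0$.

We prove that every such method needs $\log_{3/2}\log n-O(1)$ stages to find the support. Conversely, $\log_{3/2}\log n+O(1)$ stages suffice below the threshold of Bayes-optimal approximate message passing, a region that contains the success region of $\ell_1$ minimization. In that region the best error after $S$ stages is $\exp(-\Theta((3/2)^S))$, for $S$ between a constant and $\log_{3/2}\log n-O(1)$. StOMP itself, with growing thresholds, attains the same stage count when $k/n$ is small enough. For regular coefficient densities that behave like $|t|^{a-1}$ at the origin, $a\ge1$, the base $3/2$ becomes $1+a/2$.

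The lower bound rests on a finite-sample reduction. Up to $n/\log^2n$ adaptive products can be simulated from one noisy copy of $x_0$, its norm, and a few linear measurements per product. The noise level is set by how close the multiplied vectors come to $x_0$.

**Keywords:** compressed sensing, stagewise pursuit, exact recovery, order of convergence, query lower bounds, conditioned Gaussian distributions.

## 1 Introduction

We are given a random $n\times N$ matrix $\Phi$, with $n<N$, and a vector $y=\Phi x_0$. We want the $k$-sparse vector $x_0$. Most large-scale solvers alternate between a nonlinear step, which selects or reweights the unknowns, and a linear step, which solves a least-squares problem by repeated application of $\Phi$ and $\Phi^T$. Call one such alternation a *stage*.

Donoho, Tsaig, Drori and Starck [9] proposed that a fixed number of stages, such as ten, is enough for typical problems. Their theory for StOMP concerns approximate recovery. In their Section 11.5 they point out that this is weaker than the exact recovery offered by $\ell_1$ minimization, although their experiments show no loss of accuracy.

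This leaves a basic question. Can a fixed number of stages give the exact solution, perhaps with better thresholds, weights or selection rules? If not, how many stages does a typical problem require? Existing general guarantees use a number of stages that is logarithmic or linear in $k$ [4, 13]. Existing optimality theorems cover a fixed number of matrix-vector products with Lipschitz updates [5, 12], and so do not reach exact recovery.

We answer the question for Gaussian $\Phi$, proportional dimensions, and the random Gaussian coefficients used in [9]. We consider methods that use one weighting and at most $n^{1-\eta}$ products per stage. Below the message-passing threshold, the smallest possible number of stages is

$$\frac{\log\log n}{\log(3/2)}+O(1).$$

The lower bound holds at every point of the phase diagram, and it allows unlimited computation between products. In particular, for any such method with a fixed number of stages, the probability of exact recovery tends to zero. The count grows very slowly: its leading term is about $6.5$ at $n=10^6$.

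The base $3/2$ has a simple origin. Suppose the interference in the matched filter has level $\sigma$. About $\sigma n$ coefficients are smaller than $\sigma$ and cannot be located, and they carry energy about $\sigma^3n$. Least squares removes the effect of all the others, so the next interference level is $\sigma^{3/2}$. The work lies in proving that no use of the accumulated information does better. For this we prove a finite-sample form of the guiding heuristic of [9], that missing measurements act like Gaussian noise.

Section 2 fixes the setting. Section 3 defines stagewise procedures and states the results. Section 4 proves the Gaussian reduction, Section 5 the lower bound, and Section 6 the upper bounds. Section 7 discusses related work and limitations. Two lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 The Problem Suite

The entries of $\Phi$ are independent $N(0,1)$. The dimensions satisfy $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1)$. The support $I_0$ of $x_0$ is a uniformly random $k$-set, the nonzeros are independent with density $f$, and $x_0$ is independent of $\Phi$.

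We assume that $f$ is bounded, is continuous almost everywhere, and has finite variance. We also assume that for some $a\ge1$ and positive $c,C,t_0$,

$$f(t)\le C|t|^{a-1}\quad(|t|<t_0),\qquad f(t)\ge c\,t^{a-1}\quad(0<t<t_0).$$

Put

$$\beta=1+a/2 .$$

The Gaussian, Laplace and uniform $[0,1]$ densities have $\beta=3/2$. Gaussian $f$ gives the standard problem suite of [9], with the Gaussian matrix ensemble in place of the spherical one.

Let $\bar X$ be zero with probability $1-\delta\rho$ and have density $f$ otherwise. With $Z\sim N(0,1)$ independent of $\bar X$, define

$$\delta_*=\sup_{\sigma>0}\ \sigma^{-2}\,E\big(\bar X-E[\bar X\mid \bar X+\sigma Z]\big)^2 .$$

The inequality $\delta>\delta_*$ describes the region below the threshold of Bayes-optimal approximate message passing (AMP). If the conditional mean is replaced by minimax soft thresholding, one obtains the $\ell_1$ phase boundary $\rho_{\ell_1}$ [8, 1]. Hence $\delta>\delta_*$ whenever $\rho<\rho_{\ell_1}(\delta)$.

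Norms are Euclidean unless marked. We write $P_V$ and $P_V^\perp$ for the projectors onto a subspace $V$ and its complement. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. Throughout, $n$ is large.

### 2.2 Facts about Gaussian Matrices

For $m\ge n$, the singular values of an $n\times m$ standard Gaussian matrix lie in $[\sqrt m-\sqrt n-t,\sqrt m+\sqrt n+t]$ with probability at least $1-2e^{-t^2/2}$ [7]. We also use the standard conditioning lemma [2, 3].

**Lemma 2.1** *Fix $x$. Reveal $\Phi x$, and then any adaptively chosen products $\Phi v$ and $\Phi^Tu$. Let $V$ and $R$ be the spans of the vectors $v$ and $u$, and let $P$ project onto the orthogonal complement of $V+\mathrm{span}(x)$. Conditionally on what has been revealed, $\Phi-P_R^\perp\Phi P$ is determined, and $P_R^\perp\Phi P$ has the law of $P_R^\perp GP$ with $G$ standard Gaussian.*

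**Lemma 2.2** *Fix $\gamma>0$. There are $c_1,C_1>0$, depending only on $\delta$ and $\gamma$, such that with probability $1-e^{-cn}$ we have $\|\Phi\|\le C_1\sqrt n$, and $\|\Phi v\|\ge c_1\sqrt n\|v\|$ for all $v$ with at most $(1-\gamma)n$ nonzeros.*

**Proof.** The first bound was just quoted. The unit vectors in question have a $t$-net of size at most $2^N(3/t)^{(1-\gamma)n}$. If one of them has $\|\Phi v\|<t\sqrt n$, then some net point has $\|\Phi v'\|\le(1+C_1)t\sqrt n$. For a given $v'$ this has probability at most $(Ct)^n$. Take $t$ small and apply a union bound. □

## 3 Stagewise Procedures

### 3.1 The Model

A *stagewise procedure with budget $q$* knows $n,N,k,f$, receives $y$, and has access to $\Phi$ only through products. Each stage has two parts.

- **Selection.** The procedure names an $N\times N$ matrix $W$ and at most $q$ *start vectors* in $\mathbf R^N$.
- **Linear algebra.** It makes at most $q$ products, one after another. It may apply $\Phi^T$ to any vector. It may apply $\Phi$ to any linear combination of start vectors, vectors to which $\Phi$ has been applied before, and vectors $Wc$, where $c$ is the result of an earlier product with $\Phi^T$.

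Every choice may be an arbitrary measurable, randomized function of all that has been seen.

After $S$ stages the procedure outputs an estimate $\hat x$ and a set $\hat I$ of at most $n$ indices. It *finds the support* if $I_0\subset\hat I$. In that case an exact least-squares fit on $\hat I$ returns $x_0$ almost surely.

**Remarks.**

1. Let $W$ be the coordinate projector onto a set $I$. A stage can then run conjugate gradients for least squares on $I$ and compute the matched filter of the residual. This is how StOMP is implemented in [9, Section 5.2]. The sets $I$ need not be nested.

2. For general $W$, a stage can run a Krylov method for $(\Phi W\Phi^T+A)u=b$, with any known $A$, and form $W\Phi^Tu$. This includes ridge regression and reweighted least squares, when solved in this way within the budget.

3. An iteration of AMP or of iterative thresholding is a stage with $W=0$ and one start vector.

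4. Some budget is necessary, since $N$ products reveal all of $\Phi$.

### 3.2 Main Results

All three theorems concern the suite of Section 2.1.

**Theorem 1 (Lower bound).** *Fix $\eta>0$ and any $\delta,\rho\in(0,1)$. There is a constant $C$ with the following property. For every stagewise procedure with budget $q\le n^{1-\eta}$ and $S\le\log_\beta\log n-C$ stages, with probability $1-O(n^{-1}\log\log n)$,*

$$I_0\not\subset\hat I\qquad\text{and}\qquad\|\hat x-x_0\|\ge\sqrt n\,\exp(-C\beta^S).$$

**Theorem 2 (Upper bound).** *Suppose $\delta>\delta_*$. There are a constant $C$ and a stagewise procedure with budget $C\log n$ that outputs $\hat I=I_0$ within $\log_\beta\log n+C$ stages, with probability tending to one. With probability tending to one, its estimate after $S$ stages also satisfies*

$$\|\hat x-x_0\|\le\sqrt n\,\exp(-\beta^{S-C}),\qquad C\le S\le\log_\beta\log n .$$

Thus $\beta$ is the optimal order of convergence. The procedure of Theorem 2 starts with AMP and sets aside some rows of $\Phi$. For sufficiently sparse problems neither device is needed.

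In our normalization, stage $s$ of StOMP adds every column $\phi_j$ with $|\langle\phi_j,r_{s-1}\rangle|>t_s\|r_{s-1}\|$. It then takes $r_s$ to be the least-squares residual of $y$ on all columns selected so far. The initial residual is $r_0=y$.

**Theorem 3 (StOMP).** *For each $\delta$ and $f$ there are $t,\rho_0>0$ with the following property. If $\rho<\rho_0$, then StOMP with exact least squares and thresholds $t_s=ts^2$ returns $x_0$ exactly within $\log_\beta\log n+O(1)$ stages, with probability tending to one.*

## 4 The Gaussian Reduction

### 4.1 Statement

In this section the signal $x$ is an arbitrary fixed vector, and the algorithm need not be stagewise. It receives $y=\Phi x$ and makes at most $Q$ adaptive products. Let $V$ be the span of the vectors to which it applies $\Phi$.

We *complete* its run by also applying $\Phi^T$ to $y$, and to each product $\Phi v$ as soon as that product is obtained. This leaves $V$ unchanged. The *transcript* $T$ consists of $y$ and all queries and answers of the completed run.

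**Theorem 4 (Gaussian reduction).** *Let $D\ge1$, $Q\le n/\log^2n$ and $\sigma=D/(7\sqrt n)$. For each such algorithm there is a simulator, with no access to $\Phi$, that receives only*

1. *$\xi=x+\sigma g$, where $g\sim N(0,I_N)$;*
2. *$\|x\|^2$, rounded to a multiple of $n^{-10}$;*
3. *at most $3Q+2$ exact inner products $\langle h,x\rangle$, with the vectors $h$ chosen adaptively.*

*It outputs a transcript $\tilde T$ such that, for every $x$ and every measurable set $\mathcal E$,*

$$P\{T\in\mathcal E,\ \mathrm{dist}(x,V)\ge D\}\le P\{\tilde T\in\mathcal E\}+n^{-2}.$$

### 4.2 The Law of One Product

We may assume that each query is a unit vector orthogonal to the earlier queries on the same side. Let $V,R,P$ be as in Lemma 2.1, at the current moment. Write $x_\perp=P_V^\perp x$ and $d=\|x_\perp\|$. Because the run is completed, $R$ contains $y$ and $\Phi V$ whenever the algorithm makes a query of its own.

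*A product $\Phi v$.* The part $P_R\Phi v$ is determined by earlier answers. Put $d'^2=d^2-\langle v,x\rangle^2$, so that $d'$ is the new distance. Since $\|Pv\|=d'/d$, Lemma 2.1 gives

$$b:=P_R^\perp\Phi v\ \sim\ (d'/d)\,N(0,P_R^\perp).\tag{4.1}$$

*A product $\Phi^Tu$.* The part $P_V\Phi^Tu$ is determined by earlier answers, and

$$P_V^\perp\Phi^Tu\ \sim\ \frac{\kappa}{d^2}\,x_\perp+N(0,P),\qquad \kappa=\langle u,\ y-\Phi P_Vx\rangle .\tag{4.2}$$

Call $\kappa^2/d^4$ the *strength* of this product. There are three cases.

- For a query of the algorithm itself, $u\perp R$ gives $\kappa=0$.
- For $u=y/\|y\|$, the strength is $\chi^2/\|x\|^2$, where $\chi^2=\|y\|^2/\|x\|^2$.
- For the query $u=b/\|b\|$ that follows (4.1), we have $\kappa=-\langle v,x\rangle\|b\|$, and the current distance is $d'$. With $\chi^2=\|b\|^2d^2/d'^2$, the strength is
$$\frac{(d^2-d'^2)\|b\|^2}{d'^4}=\chi^2\Big(\frac1{d'^2}-\frac1{d^2}\Big).$$

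Each $\chi^2$ is conditionally chi-squared with at most $n$ degrees of freedom. Outside an event of probability $e^{-cn}$, all of them are at most $2n$. The strengths then telescope. If the final distance is at least $D$,

$$\sum\kappa^2/d^4\le 2n/D^2 .\tag{4.3}$$

### 4.3 Proof of Theorem 4

The simulator measures $\langle v,x\rangle$ for each query $v$. It therefore knows $P_Vx$ and $\kappa$ exactly. From the rounded norm it computes $\tilde d$ with $|\tilde d^2-d^2|\le n^{-10}$.

It draws $y$ and the vectors (4.1) with $\tilde d$ in place of $d$. While all distances are at least $D\ge1$, each draw has total variation error $O(n^{-9})$.

To draw (4.2), it adds an independent Brownian bridge on $[0,\sigma^{-2}]$ to the path $t\mapsto t\xi$. The result has the law of

$$Y(t)=tx+\text{standard Brownian motion},\qquad 0\le t\le\sigma^{-2}=49n/D^2 .$$

For the analysis, extend $Y$ to all times. At each product $\Phi^Tu$ the simulator takes the next unused increment of $Y$, of duration

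$$\Delta=\Big(\frac{2|\kappa|}{\tilde d^2}+\frac{\log n}{D}\Big)^2 .$$

By the strong Markov property, this increment divided by $\sqrt\Delta$ equals $\sqrt\Delta\,x+g_1$, with $g_1$ a fresh standard Gaussian vector. The simulator draws another such vector $g_2$ and forms

$$\zeta_1=P_V^\perp(\sqrt\Delta\,x+g_1),\qquad\zeta_2=P_V^\perp g_2 .$$

It measures $p_i=\langle\zeta_i,x\rangle$ for $i=1,2$. With $Z=\langle g_1,x_\perp\rangle/d\sim N(0,1)$,

$$p_1=\sqrt\Delta\,d^2+dZ\ \ge\ |\kappa|+d(\log n+Z).$$

Unless $Z<-\log n$, there is thus a smallest $\alpha\in[0,\pi]$ with $p_1\cos\alpha+p_2\sin\alpha=\kappa$. The simulator outputs $\zeta_1\cos\alpha+\zeta_2\sin\alpha$.

The component of this vector along $x_\perp$ is exactly $\kappa x_\perp/d^2$. The remainder is $Pg_1\cos\alpha+Pg_2\sin\alpha$. Given the past, $\alpha$ depends only on the components of $g_1$ and $g_2$ along $x_\perp$. So the remainder is exactly $N(0,P)$, and the output has the law (4.2).

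Now couple the true and simulated runs step by step, until a query would bring the distance below $D$. The coupling fails with probability $o(n^{-2})$.

There are at most $Q+1$ products with $\Phi^T$. By (4.3), the time used is

$$\sum\Delta\le18\sum\kappa^2/d^4+2(Q+1)\log^2n/D^2\le40n/D^2 .$$

So the extension of $Y$ is not needed. The number of inner products is at most $Q+2(Q+1)$. If some instruction cannot be carried out, the simulator stops with an arbitrary output. □

## 5 The Lower Bound

### 5.1 What a Noisy Copy Leaves Undetermined

We first show that a noisy copy of the signal does not locate any subspace close to it, even when the subspace may have dimension proportional to $N$.

Let the *product law* be the law under which the entries of $x_0$ are independent, each having density $f$ with probability $k/N$ and being zero otherwise.

**Lemma 5.1** *Fix $\theta<1$. There are $\sigma_0,c>0$ such that the following holds for $0<\sigma\le\sigma_0$. Let $x_0$ have the product law and let $\xi=x_0+\sigma g$. Let $U$ be a subspace of dimension at most $\theta N$, determined by $\xi$ and independent randomness. Then*

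$$P\{\mathrm{dist}(x_0,U)\le c\,\sigma^\beta\sqrt n\}\le3\exp(-c\,\sigma^an).$$

The simulator also receives real numbers to infinite precision. Because the nonzeros have a bounded density, each such number turns out to be worth only $O(\log n)$ bits.

**Lemma 5.2** *Fix $\theta<1$. There are $\sigma_0,c>0$ such that the following holds when $1/n\le\sigma\le\sigma_0$ and $(r+1)\log n\le c\,\sigma^an$. Let $x_0$ come from the suite of Section 2.1. Suppose a strategy sees $\xi=x_0+\sigma g$, the rounded value of $\|x_0\|^2$, and $r$ adaptively chosen exact inner products with $x_0$. If it outputs a subspace $U$ of dimension at most $\theta N$, then*

$$P\{\mathrm{dist}(x_0,U)\le c\,\sigma^\beta\sqrt n\}=O(1/n).$$

The proofs are in Appendices A and B.

### 5.2 What One Stage Can Reach

Fix the internal randomness of a procedure as in Theorem 1. Let $V_s$ and $R_s$ be the two query spans after $s$ stages of the completed run. Let $W$ be the matrix named for stage $s+1$.

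Let $\mathcal K$ be the span of $V_s$, the new start vectors, and $W\Phi^TR_s$. Its dimension is $o(n)$. Let $U_0$ be spanned by the top $m=\lceil(1+\delta)N/2\rceil$ left singular vectors of $W$, and put

$$U=\mathcal K+U_0 .$$

This subspace is determined before the stage begins. The next lemma says that the stage cannot come much closer to $x_0$ than $U$ does.

**Lemma 5.3** *Conditionally on $x_0$ and the transcript of the first $s$ stages, with probability $1-e^{-cn}$,*

$$\mathrm{dist}(x_0,V_{s+1})\ge c\,\mathrm{dist}(x_0,U).$$

**Proof.** Take $P$ and $G$ from Lemma 2.1. Since $R_s$ contains $y$ and $\Phi V_s$, we have $\Phi^Tu=PG^Tu$ for $u\perp R_s$. The rules of a stage therefore give

$$V_{s+1}\subset\mathcal K+\mathrm{range}(WPG^T).$$

It suffices to find $\nu$ with

$$\nu\perp\mathcal K,\qquad GPW^T\nu=0,\qquad\langle\nu,x_0\rangle=\mathrm{dist}(x_0,U),\qquad\|\nu\|\le C .\tag{5.1}$$

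We may assume $x_0\notin U$. Let $\nu_0$ be the unit vector along $P_U^\perp x_0$, and let $w$ be the $m$-th singular value of $W$. Then $\|W^T\nu_0\|\le w$. If $w=0$, take $\nu=\nu_0$.

Otherwise, note that $\|W^T\mu\|\ge w\|\mu\|$ for $\mu\in U_0$, and set

$$U_1=\{\mu\in U_0:\ \mu\perp\mathcal K,\ \mu\perp x_0,\ PW^T\mu=W^T\mu\}.$$

The subspace $W^TU_1$ has dimension $m-o(n)$ and does not depend on $G$. Also $m/n\to(1+\delta)/(2\delta)>1$. So with probability $1-e^{-cn}$, the restriction of $G$ to $W^TU_1$ has $n$ singular values at least $c\sqrt n$, and $\|GPW^T\nu_0\|\le2w\sqrt n$.

On this event there is $\mu\in U_1$ with $GW^T\mu=-GPW^T\nu_0$ and $\|W^T\mu\|\le Cw$. Then $\|\mu\|\le C$, and $\nu=\nu_0+\mu$ satisfies (5.1). □

### 5.3 Proof of Theorem 1

We may assume $\eta\le1/2$. Put $\theta=(3+\delta)/4$. Choose a constant $e_0\le\min(\sigma_0,1)$ so small that $\|x_0\|\ge e_0\sqrt n$ with probability $1-e^{-cn}$. Define

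$$e_{s+1}=c_2\,e_s^\beta ,$$

where $c_2\le1$ is a small constant. Then $e_s\ge\exp(-C'\beta^s)$ for some constant $C'$. If the constant $C$ in the theorem is large enough, it follows that $e_s^a\ge n^{-\eta/2}$ for all $s\le S$.

For such $s$, apply Theorem 4 to the first $s$ stages, with $D=e_s\sqrt n\ge1$ and $\sigma=e_s/7$. Here $Q=O(n^{1-\eta}\log\log n)$, so Lemma 5.2 applies to the simulator. Consequently, for any subspace $U$ of dimension at most $\theta N$ determined by the first $s$ stages,

$$P\{\mathrm{dist}(x_0,V_s)\ge e_s\sqrt n,\ \ \mathrm{dist}(x_0,U)\le c\,e_s^\beta\sqrt n\}=O(1/n).\tag{5.2}$$

The constant $c$ does not depend on $s$ or $c_2$.

Take $U$ from Section 5.2 and apply Lemma 5.3. If $c_2$ is small enough, we get

$$P\{\mathrm{dist}(x_0,V_s)\ge e_s\sqrt n,\ \ \mathrm{dist}(x_0,V_{s+1})<e_{s+1}\sqrt n\}=O(1/n).$$

Starting from $V_0=\{0\}$, we conclude that $\mathrm{dist}(x_0,V_S)\ge e_S\sqrt n$ with probability $1-O((S+1)/n)$.

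Finally, apply (5.2) with $s=S$ and $U=\mathrm{span}(\hat x)+\mathbf R^{\hat I}$. This subspace has dimension at most $n+1\le\theta N$. The resulting lower bound on $\mathrm{dist}(x_0,U)$ gives both assertions. □

## 6 Attaining the Bound

### 6.1 Two Elementary Lemmas

**Lemma 6.1** *Let $g\sim N(0,I_N)$ be independent of $x_0$, and let $\sigma\le1$ be deterministic. Put*

$$M=\{j\in I_0:|x_0(j)|\le\sigma(1+|g_j|)\},\qquad p=\max(\sigma^a,n^{-1/2}).$$

*With probability $1-O(n^{-1/2})$,*

$$|M|\le Cnp,\qquad\sum_{j\in M}x_0(j)^2\le Cn\sigma^2p,$$

*where $C$ depends only on $f$. If $\sigma\le n^{-3}$, then $M$ is empty with probability $1-O(n^{-2})$.*

**Proof.** A nonzero $X$ satisfies $P\{|X|\le t\}\le Ct^a$ for all $t>0$. Hence

$$E\big[|X|^i;\ |X|\le\sigma(1+|g_1|)\big]\le C\sigma^{i+a},\qquad i=0,2,4 .$$

Apply Chebyshev's inequality to the two sums of $k$ independent terms. The last assertion follows from $E|M|\le Cn\sigma^a$. □

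**Lemma 6.2** *Fix $A\ge1$ and $K\ge1$, and define*

$$\sigma_{s+1}=A\,2^s\max(\sigma_s^\beta,\ \sigma_sn^{-1/4}).\tag{6.1}$$

*If the constant $\sigma_1$ is small enough, then $\sigma_s\le n^{-3}$ for some $s\le\log_\beta\log n+O(1)$. Up to the first such $s$,*

$$n^{-4}\le\sigma_s\le\max\big(\exp(-K\beta^s),\ n^{-c}\big).$$

**Proof.** With $L_s=\log(1/\sigma_s)$,

$$L_{s+1}=\min\big(\beta L_s,\ L_s+\tfrac14\log n\big)-\log(A2^s).$$

The series $\sum_s\beta^{-s}\log(A2^s)$ converges. So if $L_1$ is large, $L_s\ge K\beta^s$ for as long as the first term gives the minimum.

The second term takes over when $L_s\ge(\log n)/(4(\beta-1))$, which happens within $\log_\beta\log n+O(1)$ steps. From then on, each step adds at least $\frac15\log n$, until $L_s\ge3\log n$. No step adds more than $\frac14\log n$. □

### 6.2 Proof of Theorem 2

Choose $\gamma>0$ with $\delta':=(1-\gamma)\delta>\delta_*$ and $\rho+3\gamma<1$. Split the rows into a main block $\Phi^{(0)}$ with $n_0=\lfloor(1-\gamma)n\rfloor$ rows, and test blocks $\Phi^{(s)}$ with $n_s=\lfloor\gamma n2^{-s}\rfloor$ rows, $s\ge1$. Split $y$ in the same way. A product with one block is obtained from a product with $\Phi$ or $\Phi^T$ by discarding entries or padding with zeros.

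**The start.** Run AMP on $\Phi^{(0)}/\sqrt{n_0}$ with Lipschitz denoisers $\psi_i$. By the state evolution theorem [2, Theorem 1], the mean squared error per coordinate after iteration $i$ converges to $\delta'\tau_{i+1}^2$, where

$$\tau_0^2=E\bar X^2/\delta',\qquad\tau_{i+1}^2=E\big(\psi_i(\bar X+\tau_iZ)-\bar X\big)^2/\delta' .$$

Fix $\delta''\in(\delta_*,\delta')$. Lipschitz functions approximate the conditional mean in $L^2$, so we can arrange $\tau_{i+1}^2\le(\delta''/\delta')\tau_i^2$. Thus for any constant $e_0>0$, a constant number of stages yields $x^{(0)}$ with $\|x^{(0)}-x_0\|\le e_0\sqrt n$, with probability tending to one.

**The later stages.** Given $x^{(s-1)}$, form

$$z=x^{(s-1)}+n_s^{-1}\,\Phi^{(s)T}\big(y^{(s)}-\Phi^{(s)}x^{(s-1)}\big).$$

Let $I$ index the $k+\lceil\gamma n\rceil$ entries of $z$ of largest magnitude. Let $x^{(s)}$ be the least-squares fit of $y^{(0)}$ on the columns $\Phi^{(0)}_I$, computed to accuracy $n^{-10}$.

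By Lemma 2.2, $O(\log n)$ gradient steps reach this accuracy. The fit and the computation of the next $z$ together form one stage, in which $W$ is the coordinate projector onto $I$.

**Analysis.** Suppose $h=x_0-x^{(s-1)}$ satisfies $\|h\|\le e_{s-1}\sqrt n$, with $e_{s-1}$ deterministic. Put $\bar\sigma=2e_{s-1}\sqrt{n/n_s}$. The block $\Phi^{(s)}$ is independent of $(x_0,h)$. Therefore

$$n_s^{-1}\Phi^{(s)T}\Phi^{(s)}h=\frac{\chi^2}{n_s}\,h+\frac{\chi\|h\|}{n_s}\,P_h^\perp g,$$

where $\chi^2\sim\chi^2_{n_s}$ and $g\sim N(0,I_N)$ are independent of each other and of $(x_0,h)$. With probability $1-O(1/n)$, it follows that

$$z=x_0+\sigma'g+w,\qquad0\le\sigma'\le\bar\sigma,\qquad\|w\|\le C\bar\sigma\log n,$$

and that $\|z-x_0\|\le C\bar\sigma\sqrt n$.

For a large constant $K'$, at most $\gamma n$ indices outside $I_0$ can then have $|z_j|>K'\bar\sigma$. So $I$ contains every index with $|z_j|>K'\bar\sigma$. Each $j\in I_0\setminus I$ thus satisfies

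$$|x_0(j)|\le2|w_j|\qquad\text{or}\qquad|x_0(j)|\le2K'\bar\sigma(1+|g_j|).$$

For any deterministic $\sigma_s\in[2K'\bar\sigma,1]$, Lemma 6.1 now gives

$$\|(x_0)_{I^c}\|\le C\sqrt n\,\max(\sigma_s^\beta,\ \sigma_sn^{-1/4}).$$

Lemma 2.2 holds for all sets $I$ at once, so

$$\|x^{(s)}-x_0\|\le C\|(x_0)_{I^c}\|+n^{-10}.$$

We may therefore take $e_s=C\max(\sigma_s^\beta,\sigma_sn^{-1/4})$ and let $\sigma_s$ follow (6.1), with a suitable $A$. We make $\sigma_1$ small by choosing $e_0$ small. The failure probabilities of these stages sum to $O(n^{-1/2}\log\log n)$. Lemma 6.2 gives the stated error bound.

Within $\log_\beta\log n+O(1)$ stages we reach $\sigma_s\le n^{-3}$, and then $\|z-x_0\|\le Cn^{-5/2}$. With probability $1-O(1/n)$, every nonzero of $x_0$ exceeds $n^{-2}$ in magnitude. The $k$ entries of $z$ of largest magnitude then give $I_0$ exactly. □

### 6.3 Proof of Theorem 3

Assume $\rho<1/4$, and take $c_1$ from Lemma 2.2 with $\gamma=1/2$. The constants $c_1$ and $C$ below do not depend on $\rho$.

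Let $A_s$ be the selected set after $s$ stages, with $A_0=\emptyset$. Let $h_s$ be the part of $x_0$ outside $A_s$. While $h_s\ne0$, let $z_s$ be $\Phi^Tr_s/\|r_s\|$, restricted to the complement of $A_s$. Put $z_{-1}=0$ and $t_0=0$.

**The law of the correlations.** Condition on $x_0$, and reveal each column when it is selected. Lemma 2.1 applies with $V=\mathbf R^{A_s}$ and $R=\mathrm{span}(r_0,\dots,r_{s-1})$.

Since $\langle r_i,r_l\rangle=\|r_l\|^2$ for $i\le l$, the projection of $r_s$ onto $R$ is a multiple of $r_{s-1}$. Also $\langle z_s,h_s\rangle=\|r_s\|$. Hence, outside $A_s$,

$$z_s=\lambda h_s+z_{s-1}\cos\alpha+g\sin\alpha,\tag{6.2}$$

$$\lambda\|h_s\|^2=\|r_s\|-\langle z_{s-1}\cos\alpha+g\sin\alpha,\ h_s\rangle .\tag{6.3}$$

Here $g$ is a fresh standard Gaussian vector, and $\cos\alpha=\|r_s\|/\|r_{s-1}\|$, with $\cos\alpha=0$ when $s=0$. Outside $A_s$ we have $|z_{s-1}(j)|\le t_s$, because those indices were not selected.

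**False alarms.** By (6.2), an index outside $I_0$ enters at stage $s+1$ only if $|g_j|>t_{s+1}-t_s=t(2s+1)$. Choose $t\ge1$ so large that the expected number of such exceedances, summed over all stages, is at most $n/8$. With probability tending to one there are at most $n/4$ of them.

Then $|A_s\cup I_0|\le n/2$ throughout, and Lemma 2.2 gives $\|r_s\|\ge c_1\sqrt n\|h_s\|$.

**Missed coefficients.** Suppose inductively that

$$\|h_s\|\le e_s\sqrt n,\qquad t_s^2\,\|h_s\|_0\le c_1^2n/16,\tag{6.4}$$

where $\|h_s\|_0$ counts the nonzeros. At $s=0$ this holds with $e_0=C\sqrt\rho$, with probability tending to one.

By (6.4), $|\langle z_{s-1},h_s\rangle|\le c_1\sqrt n\|h_s\|/4$. With probability $1-O(1/n)$, also $|\langle g,h_s\rangle|\le\|h_s\|\log n$. So (6.3) gives $\lambda\ge c_1/(2e_s)$.

By (6.2), a nonzero that is still missing after stage $s+1$ satisfies

$$|x_0(j)|\le\frac{t_{s+1}+t_s+|g_j|}{\lambda}\le\sigma_{s+1}(1+|g_j|),$$

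for any $\sigma_{s+1}\ge4t_{s+1}e_s/c_1$. By Lemma 6.1 we may take

$$e_{s+1}=C\max(\sigma_{s+1}^\beta,\ \sigma_{s+1}n^{-1/4}),\qquad\|h_{s+1}\|_0\le Cn\max(\sigma_{s+1}^a,\ n^{-1/2}).$$

Again $\sigma_s$ may follow (6.1), with $A$ independent of $\rho$. If $\rho_0$ is small, then $\sigma_1$ is small. Lemma 6.2, with $K$ large, then preserves the second condition in (6.4).

Within $\log_\beta\log n+O(1)$ stages we reach $\sigma_s\le n^{-3}$, and by Lemma 6.1 no coefficient is missing. Since $|A_s|\le n/2$, the least-squares fit equals $x_0$. □

## 7 Related Work

### 7.1 Greedy and Reweighted Methods

The question, the problem suite, and the view of interference as noise come from [9]. Formula (6.2) is a finite-sample relative of the conditioned Gaussian model introduced there. Related Gaussian representations of greedy algorithms appear in [10, 11]. We do not use the limit theorems of [9].

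Needell and Tropp [13] bound the number of CoSaMP iterations by $6(k+1)$, improving to order $\log k$ for favorable coefficient profiles. Bouchot, Foucart and Hitczenko [4] prove a bound of order $k$ for hard thresholding pursuit. The bounds of order $k$ hold for all sparse signals under a restricted isometry hypothesis, whereas ours concern random signals.

Daubechies, DeVore, Fornasier and Güntürk [6] prove local superlinear convergence for reweighted least squares with nonconvex weights. Their neighborhood scales with the smallest nonzero coefficient. Our theorems concern the number of stages needed to reach that scale.

### 7.2 Lower Bounds

The closest precursor of Theorem 4 is the work of Celentano, Montanari and Wu [5] and of Montanari and Wu [12] on the optimality of Bayes AMP. The idea of turning orthogonalized iterates into Gaussian observations of the signal is from [12]. Those results take $n\to\infty$ with a fixed number of Lipschitz updates. Theorem 4 gives up a constant factor in the noise level. In return it allows nearly linearly many products, arbitrary measurable updates, and noise levels that vanish polynomially in $n$.

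Simchowitz, El Alaoui and Recht [15] prove lower bounds on matrix-vector queries for principal component analysis. They also measure progress by the relation of the query span to a hidden vector.

Price and Woodruff [14] prove an $\Omega(\log\log N)$ bound on the number of adaptively designed measurements in stable sparse recovery. That concerns a different resource: here the measurements are fixed and noiseless.

Three standard devices also appear in our proofs: fresh rows at each iteration, characteristic functions for small-ball estimates, and bases of maximal volume.

### 7.3 Fine Points

- **Access to the matrix.** Theorem 1 does not cover algorithms that read all of $\Phi$. Each new weighting $W$ counts as a new stage.

- **Exact solves.** Theorem 1 does not cover a black-box solver of infinite precision, such as the one assumed in Theorem 3. It does cover a least-squares solver on at most $(1-\gamma)n$ columns whose exact answer, for right-hand side $b$, is perturbed by Gaussian noise of standard deviation $e^{-\sqrt n}\|b\|$. By Lemma 2.2, $n^{2/3}$ gradient steps followed by the same perturbation reproduce that answer, with total variation error smaller than any power of $1/n$. The noise direction can be drawn in advance and named as a start vector.

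- **Scope.** The additive constants depend on the fixed parameters and have not been evaluated. For $\delta\le\delta_*$ we prove only the lower bound. We make no claim for discrete coefficients or non-Gaussian matrices.

## 8 Summary

For Gaussian matrices and random Gaussian nonzeros in proportional dimensions, no procedure with one weighting and at most $n^{1-\eta}$ products per stage finds the support in a fixed number of stages. Below the AMP threshold, the optimal number of stages is $\log_{3/2}\log n+O(1)$, and the optimal order of convergence is $3/2$. StOMP with growing thresholds attains this count on sufficiently sparse problems.

The exponent is determined by how much energy lies in coefficients too small to detect. The Gaussian reduction shows that this obstacle applies to every selection rule in the model.

## Appendices

### A: Proof of Lemma 5.1

Call an index $j$ *loose* if $[\xi_j-K\sigma,\xi_j+K\sigma]$ contains an interval $J$ of length $\sigma$ on which $f\ge\sigma^{a-1}/K$. Here $K$ is a large constant, and $\sigma\le\sigma_0:=1/K$.

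If $x_0(j)=0$ and $|g_j|\le K-2$, the interval $[\sigma,2\sigma]$ qualifies. If $x_0(j)\ne0$, then $x_0(j)$ is almost surely a continuity point at which $f$ is positive. So with probability tending to one as $K\to\infty$, we have $f\ge1/K$ on $[x_0(j),x_0(j)+1/K]$ and $|g_j|\le K-1$. In that case $[x_0(j),x_0(j)+\sigma]$ qualifies.

We can thus fix $K$ so that at least $(1+\theta)N/2$ indices are loose, with probability $1-e^{-cN}$. Condition on such a $\xi$ and on the independent randomness. The subspace $U$ is now fixed, and the entries of $x_0$ are independent.

The marginal density of $\xi_j$ is at most $1/(\sigma\sqrt{2\pi})$. For loose $j$, Bayes' formula shows that the conditional law of $x_0(j)$ has density at least $c\sigma^{a-1}$ on $J$. It therefore contains the uniform law on $J$ as a mixture component of weight $c\sigma^a$. Its characteristic function $\varphi_j$ satisfies

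$$|\varphi_j(u/\sigma)|\le1-c\sigma^a\Big(1-\Big|\frac{\sin(u/2)}{u/2}\Big|\Big)\le\exp\big(-c'\sigma^a\min(1,u^2)\big).$$

Let $\Pi=P_U^\perp$, and let $\zeta\sim N(0,I_N)$ be independent of everything else. Then

$$E\exp\Big(-\frac{\|\Pi x_0\|^2}{2\sigma^2}\Big)=E_\zeta\prod_j\varphi_j\big((\Pi\zeta)_j/\sigma\big)\le E_\zeta\exp\big(-c'\sigma^aF(\zeta)^2\big),$$

where

$$F(\zeta)^2=\sum_{j\ \mathrm{loose}}\min\big(1,(\Pi\zeta)_j^2\big).$$

Since $(\Pi\zeta)_j\sim N(0,\Pi_{jj})$ and $\Pi_{jj}\le1$,

$$EF^2\ge c\sum_{j\ \mathrm{loose}}\Pi_{jj}\ge c\Big(\frac{1+\theta}2N-\dim U\Big)\ge c\,\frac{1-\theta}{2}N .$$

The function $F$ is 1-Lipschitz. Gaussian concentration gives $F^2\ge c''N$ outside an event of probability $e^{-cN}$. Hence

$$E\exp\big(-\|\Pi x_0\|^2/2\sigma^2\big)\le2\exp(-c\sigma^aN).$$

By Markov's inequality, $\|\Pi x_0\|^2\le c\sigma^{2+a}N$ has probability at most $2\exp(-c\sigma^aN/2)$. Since $2+a=2\beta$, the lemma follows. □

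### B: Proof of Lemma 5.2

**Preliminary reductions.** Put $\Lambda=n^2$. The event

$$\Omega=\{\|x_0\|_1\le\Lambda,\ \|\xi\|_\infty\le\Lambda\}$$

has probability $1-O(1/n)$. It remains to bound the probability that $\Omega$ holds and $\mathrm{dist}(x_0,U)\le c\sigma^\beta\sqrt n$.

Fix the internal randomness of the strategy. On $\Omega$ the rounded norm takes at most $n^{15}$ values. By a union bound, we may replace it by a fixed value at the cost of this factor.

The suite is the product law conditioned on having exactly $k$ nonzeros, an event of probability at least $1/(N+1)$. We may therefore pass to the product law at the cost of a further factor $N+1$.

**A basis of maximal volume.** Let $H$ be the $r\times N$ matrix whose rows are the measurement vectors used in the run. Among subsets of $I_0$ of size $\mathrm{rank}(H_{I_0})$, let $B$ be the first that maximizes $\det(H_B^TH_B)$. By Cramer's rule,

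$$H_{I_0}=H_BM,\qquad\text{with all entries of }M\text{ in }[-1,1].\tag{B.1}$$

So there is a unique $x'$ supported on $B$ with $Hx'=Hx_0$. It is determined by $B$ and the transcript of the strategy, and on $\Omega$ it satisfies $\|x'\|_\infty\le\Lambda$.

There are at most $(N+1)^r$ possible sets $B$. Fix one, restrict to the event that it occurs, and write $x_0=x_B+x_{\rm rest}$. We make two changes of measure.

**First change.** On $B\subset I_0$, the joint density of $(x_B,\xi_B)$ is at most $(C/\sigma)^{|B|}$. On $\Omega$, all these variables lie in $[-\Lambda,\Lambda]$. We may therefore replace them by independent $N(0,\Lambda^2)$ variables, at the cost of a factor $(C\Lambda^2/\sigma)^r\le n^{6r}$.

**Second change.** Condition on $\xi$ and $x_{\rm rest}$. Let $Z\sim N(0,\Lambda^2I_B)$, with density $\varphi$. We compare the experiment in which the measurements are made on $x_{\rm rest}+Z$ with the experiment in which they are made on $Z$ alone.

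Call a step *fresh* if its row, restricted to $B$, is not in the span of the earlier rows restricted to $B$. In either experiment, a fresh answer has a Gaussian conditional law, and any other answer is determined by the past.

A transcript in our event has exactly $|B|$ fresh steps. By (B.1), every linear relation among its rows on $B$ also holds on $I_0$. So its other answers are the same functions of the fresh answers in both experiments.

For each set $F$ of fresh steps, both laws on such transcripts thus have densities with respect to Lebesgue measure on the fresh answers. Each density is a product of successive conditional densities, and so is the same as if $H$ had been fixed in advance. The two densities are

$$\frac{\varphi(x_B)}{|\det H_{F,B}|}\qquad\text{and}\qquad\frac{\varphi(x')}{|\det H_{F,B}|}.$$

Their ratio is at most $\exp(\|x'\|^2/2\Lambda^2)\le e^{r/2}$. At the cost of this factor, we pass to the second experiment.

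**Conclusion.** The event we are bounding implies

$$\mathrm{dist}(x_{\rm rest},\ U+\mathbf R^B)\le c\,\sigma^\beta\sqrt n,$$

which involves only $x_{\rm rest}$, $\xi$ and the transcript. In the second experiment, $U+\mathbf R^B$ is determined by the entries of $\xi$ outside $B$ and by independent randomness. Its dimension is at most $\theta N+r\le(1+\theta)N/2$.

Restore independent coordinates on $B$ from the product law. This does not change the distance, and Lemma 5.1 now applies with $(1+\theta)/2$ in place of $\theta$. Collecting the factors, the probability is at most

$$n^{15}(N+1)^{r+1}\,n^{6r}e^{r/2}\cdot3\exp(-c'\sigma^an).$$

This is at most $1/n$ when $(r+1)\log n\le c\,\sigma^an$ and $c$ is small enough. □

## References

[1] M. Bayati, M. Lelarge and A. Montanari (2015) Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* **25**, 753–822.

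[2] M. Bayati and A. Montanari (2011) The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* **57**, 764–785.

[3] E. Bolthausen (2014) An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325**, 333–366.

[4] J.-L. Bouchot, S. Foucart and P. Hitczenko (2016) Hard thresholding pursuit algorithms: number of iterations. *Appl. Comput. Harmon. Anal.* **41**, 412–435.

[5] M. Celentano, A. Montanari and Y. Wu (2020) The estimation error of general first order methods. *Proc. Conference on Learning Theory*.

[6] I. Daubechies, R. DeVore, M. Fornasier and C.S. Güntürk (2010) Iteratively reweighted least squares minimization for sparse recovery. *Comm. Pure Appl. Math.* **63**, 1–38.

[7] K.R. Davidson and S.J. Szarek (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland.

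[8] D.L. Donoho, A. Maleki and A. Montanari (2009) Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci. USA* **106**, 18914–18919.

[9] D.L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck (2006) Sparse solution of underdetermined linear equations by Stagewise Orthogonal Matching Pursuit. Manuscript, March 2006. A later version appeared in *IEEE Trans. Inform. Theory* **58** (2012), 1094–1121.

[10] A.K. Fletcher and S. Rangan (2012) Orthogonal matching pursuit: a Brownian motion analysis. *IEEE Trans. Signal Process.* **60**, 1010–1021.

[11] A. Joseph and A.R. Barron (2014) Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory* **60**, 919–942.

[12] A. Montanari and Y. Wu (2024) Statistically optimal first-order algorithms: a proof via orthogonalization. *Information and Inference* **13**.

[13] D. Needell and J.A. Tropp (2009) CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.* **26**, 301–321. The iteration counts are in arXiv:0803.2392, Theorem 2.2 and Appendix B.

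[14] E. Price and D.P. Woodruff (2013) Lower bounds for adaptive sparse recovery. *Proc. ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1205.3518.

[15] M. Simchowitz, A. El Alaoui and B. Recht (2018) Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. ACM Symposium on Theory of Computing*.
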